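# The exact threshold for consistent variable selection in the presence of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when the true model can be selected in sparse linear regression if a fraction $\epsilon$ of the observations may be replaced by arbitrary points. There are $p$ Gaussian covariates with unknown covariance matrix, and at most $s$ of them are active. For $\epsilon\to0$, the critical size of the smallest non-zero coefficient is the infimum, over influence functions, of an explicit weighted sum of the asymptotic standard deviation and the gross-error sensitivity. The minimax probability of selecting a wrong model tends to 0 above this value and to 1 below it. The only condition on the sample size is $s\log(p/s)=o(n)$.

The threshold is attained by a two-stage procedure that can start from any consistent initial estimator. It uses a new estimator, defined through a saddle value, that realizes a prescribed bounded influence function with $o(n)$ covariates. We also obtain the maximal breakdown point of variable selection, and show that the S-nonnegative garrote falls short of it for every initial estimator.

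**Key words and Phrases:** breakdown point, consistency, influence function, nonnegative garrote, outliers, phase transition, variable selection.

## 1 Introduction

The nonnegative garrote (Breiman, 1995) selects variables by shrinking an initial estimator. Yuan and Lin (2007) showed that it turns a consistent estimator into a consistent selector. Gijbels and Vrinssen (2015) made the method resistant to outliers by means of an S-scale. For this S-nonnegative garrote, Gijbels et al. (2017) studied consistency, bounded the breakdown point and computed the influence function. Results of these kinds for other penalized estimators are in Alfons et al. (2013), Öllerer et al. (2015), Smucler and Yohai (2017) and Kepplinger (2023).

These three properties do not tell us whether the right variables are selected when outliers are present. Consistency is proved for samples from the model. A high breakdown point keeps the coefficients bounded, but does not protect their support. The influence function of a discarded coefficient is zero, however close that coefficient is to being selected. We therefore ask how large the non-zero coefficients must be for some method to find the true model, whatever a fraction $\epsilon$ of the sample has been replaced with.

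Without outliers, and for standard normal errors, the critical size is

$$\alpha_n=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}.$$

This is known for orthogonal or independent covariates (Genovese et al., 2012; Butucea et al., 2018). Ji and Jin (2012) derive phase diagrams for certain sparse Gram matrices.

With outliers in both covariates and response, the available results concern orders of magnitude. Chen et al. (2013) recover the support for independent covariates when $\epsilon$ is at most of order $1/(\sqrt s\log p)$. Ndaoud and Tsybakov (2020) give a robust version of their two-stage selector. Maurya et al. (2026) analyse a trimmed penalized likelihood, with rates that are minimax up to logarithmic factors. One can also threshold the estimators of Gao (2020), Liu and Novikov (2024) or Li and Neykov (2026). Their error bounds are Euclidean, however, and lose a factor of about $\sqrt s$ against $\alpha_n$.

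Our main result is that, as $\epsilon\to0$, the critical size is

$$\inf_{\varphi}\ \{\alpha_n\,v(\varphi)+4\epsilon\,g(\varphi)\}.\tag{1}$$

Here $\varphi$ ranges over the influence functions for one standardized coefficient, $v(\varphi)$ is the asymptotic standard deviation and $g(\varphi)$ is the gross-error sensitivity. The result holds for an unknown covariance matrix with no sparsity structure and for a large class of error densities. To our knowledge, no earlier result gives the exact threshold as a joint function of $n,p,s$ and $\epsilon$.

The variational problem in (1) is classical. It comes from minimax interval estimation of one parameter (Huber, 1968; Rieder, 1994), and its solution is the Hampel–Krasker influence function (Krasker, 1980; Hampel et al., 1986). Three difficulties arise in showing that it governs variable selection.

First, the usual analysis of an estimating equation with estimated nuisance parameters, as in Zhang and Zhang (2014), leaves a remainder of order $s\log p/n$. This requires $n\gg s^2\log p$. We avoid the remainder by using the value of a min–max problem, which has bounded sensitivity and an exact symmetry. The construction borrows the polarization device of Gnanadesikan and Kettenring (1972). Reflection of a Gaussian covariate is used for a different purpose by Xing et al. (2023).

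Second, a union bound over competing models gives the wrong constant. We replace it by a covering argument.

Third, a two-point lower bound misses the logarithmic terms. We combine two truncated second moment arguments (see Ingster and Suslina, 2003) with the blowing-up method of Ahlswede et al. (1976).

Section 2 gives the model and the procedure, and Section 3 derives the influence function. The exact threshold is stated in Section 4 and the breakdown point in Section 5. Section 6 contains the proofs.

## 2 Robust variable selection procedure

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where

$$Y=X^{\mathrm T}\beta+e,\qquad \beta\in\mathbb R^p.$$

Put $\mathcal S=\{j:\beta_j\ne0\}$. Let $\mathcal B(s,a)$ be the set of $\beta$ with $|\mathcal S|\le s$ and $|\beta_j|\ge a$ for all $j\in\mathcal S$. We write $\|\cdot\|$ for Euclidean and operator norms.

**Assumption 2.1.**

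1. *$X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has all its eigenvalues in $[1,\kappa]$, for a fixed $\kappa\ge1$.*
2. *The error $e$ is independent of $X$ and has a fixed positive density $f$. The function $\ell=-f'/f$ has a bounded continuous derivative, and $\mathcal I=E\ell(e)^2<\infty$.*

The lower bound 1 on the eigenvalues fixes the unit in which $a$ is measured. Normal, logistic, Student and Cauchy errors are allowed, and $f$ need not be symmetric. Integration by parts gives $E\ell'(e)=\mathcal I$.

We observe an *$\epsilon$-corruption* $(X_i^*,Y_i^*)_{i\le n}$. This is any sample that differs from the clean one in at most $\epsilon n$ positions. It may depend on $\beta$, $\Sigma$ and the whole clean sample, as in the definition of the replacement breakdown point.

Let $Z\sim N(0,1)$ be independent of $e$, and let $U=Z\ell(e)$. Let $\Phi$ be the set of bounded measurable functions $\varphi:\mathbb R^2\to\mathbb R$ that are odd in the first argument and satisfy $E[\varphi(Z,e)U]=1$. Let $\Phi_0$ consist of the infinitely differentiable members of $\Phi$ with compact support. Put

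$$v(\varphi)=\{E\varphi(Z,e)^2\}^{1/2},\qquad g(\varphi)=\sup|\varphi|.$$

We abbreviate these to $v$ and $g$.

**The saddle estimator.** Take $A\subseteq\{1,\dots,p\}$ and a unit vector $u$ supported on $A$. Vectors indexed by $A$ are extended by zeros. Define

$$\omega=(u^{\mathrm T}\Sigma_{AA}^{-1}u)^{1/2}\in[\kappa^{-1/2},1],\qquad w=w_{A,u}=\Sigma_{AA}^{-1}u/\omega.\tag{2}$$

If $u$ is the $j$th unit vector, $X^{\mathrm T}w$ is the standardized residual of the $j$th covariate on the other covariates in $A$.

Let $N$ be the space of vectors supported on $A$ and orthogonal to $u$. Let $B(r)$ be its closed ball of radius $r$ around 0. Fix $\varphi\in\Phi_0$, constants $r,\eta>0$, and initial values $\tilde b,\tilde w$ supported on $A$. With $\tilde b(\theta)=\tilde b+(\theta-u^{\mathrm T}\tilde b)u$, define

$$V^*(\theta)=\min_{x\in B(r)}\max_{y\in B(r)}\frac1n\sum_{i=1}^n\varphi\Big(X_i^{*\mathrm T}(\tilde w+x-y),\;Y_i^*-X_i^{*\mathrm T}\{\tilde b(\theta)-x-y\}\Big).\tag{3}$$

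The *saddle estimator* $\hat\theta(A,u)$ of $u^{\mathrm T}\beta$ is the smallest zero of $V^*$ with $|\theta-u^{\mathrm T}\tilde b|\le2\eta$. If there is none, it is $u^{\mathrm T}\tilde b$. Outliers can move the points at which the extrema in (3) are attained, but they change the value by at most $2\epsilon g$.

We call the initial values *$\eta$-accurate* if

$$\|\tilde b-\beta\|\le\eta,\qquad\|\tilde w-w\|\le\eta,\qquad u^{\mathrm T}\tilde w\in\eta\mathbb Z.$$

**The selector.** Start from initial estimators $\tilde\beta$ and $\tilde\Sigma$, the latter positive definite. For each $(A,u)$, let $\tilde b$ be the restriction of $\tilde\beta$ to $A$. Compute $\tilde w$ from (2) with $\tilde\Sigma$ in place of $\Sigma$, and add the shortest multiple of $u$ that puts $u^{\mathrm T}\tilde w$ in $\eta\mathbb Z$.

Given $\lambda>0$, call a model $T$ with $|T|\le s$ *acceptable* if

$$\hat\theta(T\cup J,u)\le\lambda\sqrt{|J|}\tag{4}$$

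for every $J$ disjoint from $T$ with $1\le|J|\le s$ and every $u\in\{\pm|J|^{-1/2}\}^J$. The selected model $\hat{\mathcal S}$ is an acceptable model of smallest size, or $\emptyset$ if there is none.

## 3 Influence function

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\varphi\in\Phi_0$ and $\delta>0$. There are $r,\eta,c_0>0$, depending only on $\varphi,\kappa,\delta$, with the following property. Suppose that*

$$A\supseteq\mathcal S,\qquad |A|\le c_0n,\qquad \epsilon\le c_0,\qquad 1\le t\le c_0n,$$

*and let $u$ be a unit vector supported on $A$. Then, with probability at least $1-9\exp(-t)$,*

$$\Big|\frac{\hat\theta(A,u)-u^{\mathrm T}\beta}{\omega}-\frac1n\sum_{i=1}^n\varphi(X_i^{\mathrm T}w,e_i)\Big|\le2(1+\delta)\epsilon g+\delta\sqrt{t/n}\tag{5}$$

*holds simultaneously for all $\epsilon$-corruptions and all $\eta$-accurate initial values.*

In the sense of this expansion, the influence function at $(x_0,y_0)$ is $\omega\varphi(x_0^{\mathrm T}w,y_0-x_0^{\mathrm T}\beta)$. The term $2\epsilon g$ is the effect that this influence function predicts for replacing a fraction $\epsilon$ of the sample. The number of covariates does not appear on the right of (5).

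The initial values do not appear either. By contrast, the influence function of the S-nonnegative garrote contains that of its initial estimator (Gijbels et al., 2017, Theorem 6.1). For clean data, coordinatewise normality of convex M-estimators in dimension proportional to $n$ was proved by Lei et al. (2018). Those estimators have unbounded influence in the covariates.

## 4 Consistency

From now on $p,s,a$ and $\epsilon$ may depend on $n$.

**Assumption 4.1.** *$p\to\infty$, $1\le s\le p/2$ and $s\log(p/s)=o(n)$.*

This implies $s=o(n)$ and $\log p=o(n)$. We call $(\tilde\beta,\tilde\Sigma)$ *consistent* if the supremum over $\epsilon$-corruptions of

$$\|\tilde\beta-\beta\|+\max_{|A|\le2s}\|\tilde\Sigma_{AA}-\Sigma_{AA}\|$$

tends to 0 in probability, uniformly in the parameters. No rate is required. Lemma 6.2 shows that such estimators exist whenever $\epsilon\to0$.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, let $\epsilon\to0$, and let the initial estimators be consistent. Take $\varphi\in\Phi_0$, $\delta\in(0,1)$ and*

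$$\lambda=(1+\delta)\big(v\sqrt{2\log p/n}+2\epsilon g\big).$$

*There are constants $r,\eta$ such that, if $a\ge(1+2\delta)(\alpha_nv+4\epsilon g)$, then*

$$P(\hat{\mathcal S}=\mathcal S\text{ for every }\epsilon\text{-corruption})\to1$$

*uniformly in $\beta\in\mathcal B(s,a)$ and $\Sigma$.*

To compare this with other methods, define the minimax error probability

$$R_n(a,\epsilon)=\inf_{\hat T}\ \sup_{\beta\in\mathcal B(s,a),\,\Sigma}P(\hat T\ne\mathcal S\text{ for some }\epsilon\text{-corruption}).$$

The infimum is over all measurable functions of the observed sample. They may depend on $s,a,\epsilon,\kappa$ and $f$. Probability measures are completed, so that the event above is measurable. Let

$$\Lambda(\alpha,\epsilon)=\inf_{\varphi\in\Phi}\{\alpha v(\varphi)+4\epsilon g(\varphi)\},\qquad\Lambda_n=\Lambda(\alpha_n,\epsilon).$$

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, let $\epsilon\to0$, and fix $\delta\in(0,1)$.*

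1. *If $a\ge(1+\delta)\Lambda_n$, then $R_n(a,\epsilon)\to0$.*
2. *If $a\le(1-\delta)\Lambda_n$, then $R_n(a,\epsilon)\to1$. This remains true if $\Sigma$ is known to be the identity.*

The threshold is explicit. Let $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. For $\alpha,\epsilon>0$,

$$\Lambda(\alpha,\epsilon)=\frac{\alpha}{\{E\psi_\tau(U)^2\}^{1/2}}=\frac{4\epsilon}{E(|U|-\tau)_+},\tag{6}$$

where $\tau$ is the unique value that makes the two fractions equal. On the boundary,

$$\Lambda(\alpha,0)=\alpha/\sqrt{\mathcal I},\qquad\Lambda(0,\epsilon)=4\epsilon/E|U|.\tag{7}$$

Thus $o(\sqrt{n\log p})$ outliers cost nothing to first order. With many more than $\sqrt{n\log p}$ outliers, the threshold is asymptotic to $4\epsilon/E|U|$. In between, both terms in (1) matter and the score has to be clipped at a finite level. The theorem also shows that ignorance of $\Sigma$ does not change the minimax threshold, even for $\epsilon=0$.

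A condition of the size of Assumption 4.1 is needed. For $N(0,\sigma^2)$ errors, Fano's inequality shows that consistent selection requires $n\log(1+sa^2/\sigma^2)\ge(2-o(1))s\log(p/s)$; see Wang et al. (2010). This fails at $a=2\sigma\alpha_n$ when $s\le\sqrt p$ and $n$ is a small multiple of $s\log p$.

If $p=o(n)$ and $\tilde\Sigma$ is consistent in operator norm, no search over models is needed. Let $\hat\theta_j$ be the saddle estimator of $\beta_j$ in the full model, and apply Breiman's garrote factors for an orthogonal design:

$$\hat\beta_j=(1-\lambda^2/\hat\theta_j^2)_+\,\hat\theta_j.$$

By (5), Bernstein's inequality and a union bound over $j$, the support of $\hat\beta$ satisfies the conclusion of Theorem 4.1.

These are statistical results: we do not claim that (3) or $\hat{\mathcal S}$ can be computed in polynomial time. The optimal tuning uses $f$ and the bounds $s,\epsilon,\kappa$. The lower bound uses outliers that depend on the sample, and is not claimed for independent draws from a fixed contaminating distribution.

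## 5 Breakdown point

A selector breaks down when outliers can make it return a wrong model. The next theorem gives the largest fraction of outliers that any selector can withstand.

**Theorem 5.1.** *Let Assumptions 2.1 and 4.1 hold, and consider either of the following cases.*

1. *$a\to0$ and $\liminf a\sqrt{\mathcal I}/\alpha_n>1$. Let $\tau_n$ solve $a^2E\psi_{\tau_n}(U)^2=\alpha_n^2$, and put*
$$\epsilon^*=\tfrac14\,a\,E(|U|-\tau_n)_+.$$
2. *$a>0$ is fixed, and $f$ is symmetric about 0 and unimodal. Put*
$$\epsilon^*=\tfrac12\,P(|e|<a|Z|/2).$$

*Then $R_n(a,(1-\delta)\epsilon^*)\to0$ and $R_n(a,(1+\delta)\epsilon^*)\to1$ for every $\delta\in(0,1)$.*

The second case is much easier than the first, because sampling error is negligible there. It follows the total variation reasoning behind the bias bounds of He and Simpson (1993).

For $N(0,\sigma^2)$ errors, the second case gives $\epsilon^*=\pi^{-1}\arctan(a/2\sigma)$, and (7) gives $\Lambda(0,\epsilon)=2\pi\sigma\epsilon$. Since $R_n$ is monotone in both arguments, Theorems 4.2 and 5.1 combine into one formula. For every sequence with $\limsup\epsilon<1/2$, the exact threshold is

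$$a_n^*=2\sigma\tan\frac{\Lambda_n}{2\sigma}.$$

We now compare this with the S-nonnegative garrote for one covariate. Let $\rho$ be Tukey's biweight with tuning constant 1.547. For a distribution $F$, let $\sigma_F(t)$ solve

$$\int\rho\{(y-tx)/\sigma_F(t)\}\,\mathrm dF=E\rho(Z).$$

The functional is $\beta^{\text{S-NNG}}=c\beta^{\rm init}$, where $c\ge0$ minimizes $\sigma_F(c\beta^{\rm init})+\mu c$.

**Theorem 5.2.** *Let $F$ be the law of $(X,\beta X+e)$, with $X$ and $e$ independent and standard normal. There is $c_1>0$ such that the following holds whenever $\epsilon\le c_1$ and $0<\beta\le c_1\sqrt\epsilon$. If $F$ is contaminated by a mass $\epsilon$ at the point $(2/\beta,-1/2)$, then $\beta^{\text{S-NNG}}\le0$ for every initial value and every $\mu\ge0$. In particular, the variable is discarded if $\beta^{\rm init}=\beta$.*

In large samples, a small coefficient $a$ is therefore lost to a fraction of order $a^2$ of outliers, whereas about $a/(2\pi)$ can be tolerated. This is the selection counterpart of the known $\sqrt\epsilon$ bias of S-estimators (Martin et al., 1989; Yohai and Zamar, 1997).

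## 6 Proofs of the theorems

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

- *Bernstein.* The mean of $n$ independent centred variables, bounded by $M$ and with variances at most $V$, exceeds $\sqrt{2Vt/n}+Mt/n$ with probability at most $\exp(-t)$.
- *Gaussian concentration.* An $L$-Lipschitz function of a standard normal vector is within $L\sqrt{2t}$ of its mean with probability at least $1-2\exp(-t)$.
- *Gaussian matrices.* A standard normal $m\times d$ matrix has norm at most $\sqrt m+\sqrt d+\sqrt{2t}$ with probability at least $1-\exp(-t)$.

### 6.1 Proof of Theorem 3.1

Constants $C,C_1$ depend only on $\varphi$ and $\kappa$. We choose $r$ small, then $\eta$ small, then $c_0$ small. Subscripts on $\varphi$ denote partial derivatives.

**1. Change of coordinates.** Put $z_i=X_i^{\mathrm T}w$, and let $\xi_i$ be the orthogonal projection of $X_i$ on $N$. Then $z_i\sim N(0,1)$. For $x\in N$ we have $w^{\mathrm T}\Sigma x=u^{\mathrm T}x/\omega=0$. Hence $z_i,\xi_i,e_i$ are independent. The covariance $\Sigma_N$ of $\xi_i$ on $N$ has eigenvalues in $[1,\kappa]$.

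Put

$$q=u^{\mathrm T}\tilde w/\omega,\qquad h=(\theta-u^{\mathrm T}\beta)/\omega,\qquad\bar\varphi=\frac1n\sum_i\varphi(z_i,e_i).$$

Since $u^{\mathrm T}w=\omega$, we have $|q-1|\le\sqrt\kappa\,\eta$. As the initial values vary, $q$ takes at most three values, which are non-random. On the search interval, $|h|\le3\sqrt\kappa\,\eta$. For $x,y\in N$ define

$$G_{q,h}(x,y)=\frac1n\sum_i\varphi\big(qz_i+\xi_i^{\mathrm T}(x-y),\;e_i-hz_i+\xi_i^{\mathrm T}(x+y)\big).$$

The vectors $\tilde w-qw$ and $\beta+hw-\tilde b(\theta)$ lie in $N$ and have norm at most $C\eta$. Write them as $x_0-y_0$ and $x_0+y_0$. On the clean sample, the average in (3) equals $G_{q,h}(x_0+x,y_0+y)$. Therefore

$$\Big|V^*(\theta)-\min_{x\in x_0+B(r)}\max_{y\in y_0+B(r)}G_{q,h}(x,y)\Big|\le2\epsilon g.\tag{8}$$

**2. A good event.** Let $\mathcal E$ be the event on which the following hold.

(a) $n^{-1}\sum_iz_i^2\le2$ and $\|n^{-1}\sum_i\xi_i\xi_i^{\mathrm T}\|\le2\kappa$.

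(b) $\|n^{-1}\sum_{i\in I}\xi_i\xi_i^{\mathrm T}\|\le Cr\log(1/r)$ whenever $|I|\le rn$.

(c) For each first or second partial derivative $\chi$ of $\varphi$, with $\chi_i=\chi(z_i,e_i)$, the averages of $\chi_iz_i$, of $\chi_i\xi_i$ and of $\chi_i\xi_i\xi_i^{\mathrm T}$ are within $\eta$ of their expectations.

Statement (b) follows from the Gaussian matrix bound and a union bound over at most $(3/r)^{rn}$ sets. Statements (a) and (c) follow from Bernstein's inequality for subexponential variables, applied on a $1/4$-net of the unit sphere of $N$. Thus

$$P(\mathcal E^c)\le C\,9^{|A|}\exp(-c'n),$$

where $c'>0$ does not depend on $c_0$. For small $c_0$ this is at most $\exp(-t)$, since $1\le t\le c_0n$.

Both $\varphi_{11}$ and $\varphi_{22}$ are odd in the first argument. Together with two integrations by parts, this gives

$$E\varphi_{11}=E\varphi_{22}=0,\qquad E\varphi_{12}=E[Z\varphi_2]=E[\varphi U]=1.\tag{9}$$

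**3. The clean value does not depend on the centres.** Work on $\mathcal E$, and let $x,y\in B(2r)$. Let $\Delta_i$ be the difference between the $i$th argument of $\varphi$ in $G_{q,h}$ and $(z_i,e_i)$. By (a), $n^{-1}\sum_i\|\Delta_i\|^2\le Cr^2$. So $\|\Delta_i\|\le\sqrt{Cr}$ for all but at most $rn$ indices.

The Hessians of $G_{q,h}$ in $x$ and in $y$ are the averages of $(\varphi_{11}\pm2\varphi_{12}+\varphi_{22})\xi_i\xi_i^{\mathrm T}$. Use (b) for the exceptional indices, and (a) with the Lipschitz property of the second derivatives for the others. By (c) and (9), the two Hessians are within

$$C\{\eta+\sqrt r+r\log(1/r)\}$$

of $2\Sigma_N$ and $-2\Sigma_N$. Choose $r$ so that this is at most 1 for all $\eta\le r$. Then $G=G_{q,h}$ is 1-strongly convex in $x$ and 1-strongly concave in $y$ on $B(2r)^2$. It therefore has a saddle point $(x^\circ,y^\circ)$ there.

Since $E\chi_i\xi_i=0$, (a) and (c) show that both gradients at $(0,0)$ have norm at most $C\eta$. Hence

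$$G(0,0)-C\eta\|x^\circ\|+\tfrac12\|x^\circ\|^2\le G(x^\circ,0)\le G(0,y^\circ)\le G(0,0)+C\eta\|y^\circ\|-\tfrac12\|y^\circ\|^2.$$

It follows that $x^\circ$ and $y^\circ$ lie in $K=B(C_1\eta)$.

For small $\eta$, both balls in (8) contain $K$ and are contained in $B(2r)$. A saddle point remains one on every smaller product set that contains it. So, on $\mathcal E$, the min–max in (8) equals

$$V_q(h)=\tfrac12\Big\{\min_{x\in K}\max_{y\in K}G_{q,h}(x,y)+\max_{y\in K}\min_{x\in K}G_{q,h}(x,y)\Big\}.$$

We use this formula to define $V_q(h)$ outside $\mathcal E$ as well.

On $\mathcal E$, (a), (c) and (9) give $|\partial_hG_{q,h}+1|\le C\eta$ throughout $K^2$. Therefore

$$|V_q(h)-V_q(0)+h|\le C\eta|h|.\tag{10}$$

**4. The remainder is centred.** Condition on all $\xi_i$ and $e_i$, and suppose that the second inequality in (a) holds. Regard $D=V_q(0)-\bar\varphi$ as a function of $z=(z_1,\dots,z_n)$.

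Replacing $z$ by $-z$ turns $G_{q,0}(x,y)$ into $-G_{q,0}(y,x)$. It thus turns the min–max into minus the max–min, and conversely. So $D$ is odd in $z$, and its conditional mean is exactly zero.

For $x,y\in K$ and all $z$,

$$\Big|\frac{\partial}{\partial z_i}\{G_{q,0}(x,y)-\bar\varphi\}\Big|\le\frac Cn\big(|q-1|+|\xi_i^{\mathrm T}x|+|\xi_i^{\mathrm T}y|\big).$$

Here the compact support of $\varphi$ gives $|\varphi_1(qz_i,e_i)-\varphi_1(z_i,e_i)|\le C|q-1|$. Each function $G_{q,0}(x,y)-\bar\varphi$ is therefore $C\eta/\sqrt n$-Lipschitz in $z$. Minima and maxima preserve this property, so $D$ has it too.

Apply Gaussian concentration for the three values of $q$, and Hoeffding's inequality to $\bar\varphi$. With probability at least $1-9\exp(-t)$, the event $\mathcal E$ holds and

$$|V_q(0)-\bar\varphi|\le C\eta\sqrt{t/n}\ \text{ for each }q,\qquad|\bar\varphi|\le g\sqrt{2t/n}.\tag{11}$$

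**5. Conclusion.** By (8), (10) and (11), throughout the search interval,

$$|V^*(\theta)-\bar\varphi+h|\le2\epsilon g+C\eta|h|+C\eta\sqrt{t/n}.\tag{12}$$

At the left endpoint $h\le-\eta$, and at the right endpoint $h\ge\eta$. If $C\eta\le1/2$ and $c_0$ is small, the continuous function $V^*$ changes sign and so has a zero. At any zero, (12) gives $|h|\le4\epsilon g+C\sqrt{t/n}$. Inserting this into (12) yields

$$|h-\bar\varphi|\le2(1+C\eta)\epsilon g+C\eta\sqrt{t/n}.$$

This is (5) once $C\eta\le\delta$. □

### 6.2 Proof of Theorem 4.1

There are about $p^m$ ways to add $m$ inactive variables to $\mathcal S$. The following lemma shows that they produce far fewer essentially different vectors $w_{A,u}$.

**Lemma 6.1.** *Fix $\Sigma$, a unit vector $u$ supported on $\mathcal S$, an integer $m\ge1$ and $\gamma>0$. The set*

$$\{w_{A,u}:A\supseteq\mathcal S,\ |A\setminus\mathcal S|\le m\}$$

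*contains a $\gamma$-net with at most $\exp(K_0m)$ elements, where $K_0$ depends only on $\kappa$ and $\gamma$.*

*Proof of Lemma 6.1.* Let $\Pi_A$ be the coordinate projection on $A$, and let $\Gamma(x)=x+(u-\Sigma x)/\kappa$. The map $\Gamma$ sends the unit ball into itself and has Lipschitz constant at most $1-1/\kappa$. The fixed point of $\Pi_A\Gamma$ is $x_A=\Sigma_{AA}^{-1}u$, and $1/\kappa\le\|x_A\|\le1$.

Fix an integer $L$ and put $x^0=0$. Let $T_k$ index the $\min(Lm,p)$ coordinates of $\Gamma(x^k)$ that are largest in absolute value, with ties broken by index. Define

$$x^{k+1}=\Pi_{\mathcal S\cup(A\cap T_k)}\Gamma(x^k).$$

Compared with $\Pi_A\Gamma(x^k)$, this drops at most $m$ coordinates, each of size at most $(Lm)^{-1/2}$. Hence

$$\|x^k-x_A\|\le(1-1/\kappa)^k+\kappa L^{-1/2}.\tag{13}$$

Given $x^k$, the vector $x^{k+1}$ depends on $A$ only through $A\cap T_k$. So $x^k$ takes at most $2^{Lmk}$ values as $A$ varies. Keep one set $A$ for each value.

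Finally, $w_{A,u}=x_A/(x_A^{\mathrm T}\Sigma x_A)^{1/2}$ is a Lipschitz function of $x_A$, with a constant depending only on $\kappa$. Choosing $k$ and $L$ large in (13) proves the lemma. □

*Proof of Theorem 4.1.* Let $\gamma\in(0,\delta)$ be a small constant. Take $r,\eta$ from Theorem 3.1 with $\gamma$ in place of $\delta$. With probability tending to 1, the initial values are $\eta$-accurate for all $A\supseteq\mathcal S$ with $|A|\le2s$, all $u$ and all corruptions. Put

$$\nu=\sqrt{\log p/n},\qquad t_m=m\log(6p/m)+m+\sqrt{\log p},\qquad\bar\varphi(w)=\frac1n\sum_i\varphi(X_i^{\mathrm T}w,e_i).$$

Uniformly in $1\le m\le s$, we have $t_m=o(n)$ and $t_m\le(1+o(1))m\log p$.

**1. The true model is acceptable.** In (4) there are at most $(6p/m)^m$ pairs $(J,u)$ with $|J|=m$, and

$$\sum_m(6p/m)^m\exp(-t_m)\to0.$$

For $T=\mathcal S$, each pair has $u^{\mathrm T}\beta=0$. Apply Theorem 3.1 and Bernstein's inequality with $t=t_m$, and use $\omega\le1$. With probability tending to 1, all pairs satisfy

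$$\hat\theta(\mathcal S\cup J,u)\le\sqrt m\,(\sqrt2\,v+\gamma+o(1))\nu+2(1+\gamma)\epsilon g.$$

For small $\gamma$ and large $n$ this is at most $\lambda\sqrt m$.

**2. No other model of size at most $|\mathcal S|$ is acceptable.** Let $T\ne\mathcal S$ and $|T|\le|\mathcal S|$. Put

$$J=\mathcal S\setminus T,\qquad m=|J|\ge1,\qquad A=T\cup J,\qquad u=\operatorname{sign}(\beta_J)/\sqrt m.$$

Then $A\supseteq\mathcal S$, $|A\setminus\mathcal S|\le m$ and $u^{\mathrm T}\beta\ge a\sqrt m$. For each $J$, take the $\gamma$-net of Lemma 6.1, and let $w'$ be its element nearest to $w=w_{A,u}$. These vectors are non-random.

For given $m$, the nets together have at most $(3s/m)^m\exp(K_0m)$ elements. Each has $X^{\mathrm T}w'\sim N(0,1)$. Apply Bernstein's inequality with

$$t=m\log(3s/m)+(K_0+1)m+\sqrt{\log p}=o(n).$$

With probability tending to 1, for all $m$, $J$ and $w'$,

$$\bar\varphi(w')\ge-\sqrt m\,\big\{v\sqrt{2\log s/n}+o(\nu)\big\}.\tag{14}$$

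There are at most $(3p/m)^{2m}$ pairs $(J,A)$ with $|J|=m$. The summands of $\bar\varphi(w)-\bar\varphi(w')$ are centred, bounded by $2g$, and have variance at most $C\gamma^2$. Apply Bernstein's inequality to this difference, and Theorem 3.1 to $\hat\theta(A,u)$, both with $t=2t_m$. Together with (14), this shows that, with probability tending to 1, all pairs satisfy

$$\frac{\hat\theta(A,u)}{\sqrt m}\ge a-v\sqrt{2\log s/n}-2(1+\gamma)\epsilon g-(C\gamma+o(1))\nu.$$

Here $C$ does not depend on $\gamma$. By the assumption on $a$, the right side is at least

$$\lambda+(\sqrt2\,\delta v-C\gamma-o(1))\nu.$$

This exceeds $\lambda$ for small $\gamma$ and large $n$, so $T$ violates (4). Hence $\hat{\mathcal S}=\mathcal S$. □

### 6.3 Proof of Theorem 4.2

We need three lemmas. Write $P_n^*$ for the empirical distribution of the observed sample. Let $\mathcal C$ be the class of Boolean combinations of at most four half-spaces that together involve only $y$ and at most $3s$ coordinates of $x$.

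**Lemma 6.2.** *Under Assumptions 2.1 and 4.1,*

$$\sup_{H\in\mathcal C}|P_n^*(H)-P(H)|\le\epsilon+o_P(1),\tag{15}$$

*uniformly over parameters and corruptions. If $\epsilon\to0$, there are consistent initial estimators that do not use $f$.*

*Proof of Lemma 6.2.* For a fixed set of coordinates, the VC dimension is $O(s)$. The logarithm of the growth function of $\mathcal C$ is thus $O\{s\log(p/s)+s\log(n/s)\}=o(n)$. The Vapnik–Chervonenkis inequality gives (15).

We use a variant of sparse regression depth (compare Gao, 2020). Let $\tilde\beta$ minimize, up to $1/n$ and over $s$-sparse $b$,

$$\sup_d\big|P_n^*(X^{\mathrm T}d>0,\,Y\le X^{\mathrm T}b)-P_n^*(X^{\mathrm T}d<0,\,Y\le X^{\mathrm T}b)\big|,$$

where $d$ ranges over $2s$-sparse vectors. The population criterion vanishes at $b=\beta$. Taking $d=b-\beta$ shows that in general it is at least $\frac12P(|e|\le\|b-\beta\|\,|Z|)$. Since $f>0$, (15) implies $\|\tilde\beta-\beta\|=o_P(1)$.

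Let $\tilde\Sigma$ minimize, up to $1/n$ and over symmetric $M$ with eigenvalues in $[1,\kappa]$,

$$\sup_d\big|P_n^*(X^{\mathrm T}d\le1)-P\{(d^{\mathrm T}Md)^{1/2}Z\le1\}\big|,$$

where $d$ now ranges over $2s$-sparse unit vectors. By (15), $d^{\mathrm T}(\tilde\Sigma-\Sigma)d=o_P(1)$ uniformly in such $d$. □

The next lemma is the classical optimality argument of Hampel, in the form that we need.

**Lemma 6.3.** *Formulas (6) and (7) hold. On the nonnegative quadrant without the origin, $\Lambda$ is positive, continuous and homogeneous of degree 1. The infimum defining $\Lambda$ may be restricted to $\Phi_0$.*

*Proof of Lemma 6.3.* The ratio $E(|U|-\tau)_+/\{E\psi_\tau(U)^2\}^{1/2}$ decreases continuously and strictly from $\infty$ to 0. So $\tau$ exists and is unique. Let $L$ be the common value of the fractions in (6). For $\varphi\in\Phi$,

$$L=L\,E[\varphi\psi_\tau(U)]+L\,E[\varphi\{U-\psi_\tau(U)\}]\le\alpha v(\varphi)+4\epsilon g(\varphi).$$

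Equality holds when $\varphi$ is proportional to $\psi_\tau(U)$, which proves (6).

Every $\varphi\in\Phi$ has $v\ge\mathcal I^{-1/2}$ and $g\ge1/E|U|$. The normalized $\psi_\tau(U)$ approaches these bounds as $\tau\to\infty$ and $\tau\to0$ respectively. This gives (7) and positivity.

Homogeneity is immediate. On the segment $\alpha+\epsilon=1$, the function $\Lambda$ is concave and upper semicontinuous, and hence continuous. Finally, truncate and mollify $\varphi\in\Phi$ symmetrically. This preserves oddness, does not increase the supremum, and approximates $\varphi(Z,e)$ in mean square. Renormalizing gives the last claim. □

The distance between two samples is the number of positions in which they differ.

**Lemma 6.4.** *Suppose that $Q^n(\Omega)\ge\pi_0$ and $Q'^n(\Omega')\ge\pi_0$ for some $\pi_0>0$. Then some sample in $\Omega$ is within distance $n\,\mathrm{TV}(Q,Q')+C\sqrt n$ of some sample in $\Omega'$, where $C$ depends only on $\pi_0$.*

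*Proof of Lemma 6.4.* Draw $n$ independent pairs from a maximal coupling of $Q$ and $Q'$. By Chebyshev's inequality, the two samples are within distance $n\,\mathrm{TV}(Q,Q')+\sqrt n$ with probability at least $3/4$.

The distance from the first sample to $\Omega$ changes by at most 1 when one observation changes, and it is zero with probability at least $\pi_0$. By the bounded differences inequality, it is at most $C\sqrt n$ with probability at least $3/4$. The same holds for the second sample and $\Omega'$. The three events have a common point. □

*Proof of Theorem 4.2.* It suffices to consider subsequences along which $\epsilon/\alpha_n\to\vartheta\in[0,\infty]$ and $\log s/\log p$ converges.

**1. Upper bound.** By Lemma 6.3, there is a fixed $\varphi\in\Phi_0$ with $\alpha_nv+4\epsilon g\le(1+\delta/4)\Lambda_n$ for large $n$. Apply Theorem 4.1 with $\delta/4$ and the initial estimators of Lemma 6.2.

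**2. Lower bound when $\vartheta=0$.** In the rest of the proof $\Sigma$ is the identity. By monotonicity we may take $a=(1-\delta)\Lambda_n$, so that $a\to0$. Let $P_S$ be the law of one observation when $\beta$ equals $a$ on $S$ and 0 elsewhere.

If $\vartheta=0$, then $a=(1-\delta+o(1))\alpha_n/\sqrt{\mathcal I}$, and no corruption is needed. Under the uniform prior on sets of size $s$, maximum likelihood has the largest probability of success. We show that under $P_S^n$, with probability tending to 1, another set of size $s$ has a larger likelihood than $S$.

Let $l=(\ell(e_i))_{i\le n}$. Given the errors, the variables $\zeta_j=\sum_iX_{ij}l_i/\|l\|$ are independent and standard normal. Let $j$ minimize $\zeta_j$ over $S$, and let $k$ maximize $\zeta_k$ outside $S$. Then

$$\zeta_k-\zeta_j=(1+o_P(1))\sqrt n\,\alpha_n.$$

With $W_i=X_{ik}-X_{ij}$, exchanging $j$ for $k$ changes the log-likelihood by

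$$a\sum_iW_i\ell(e_i)-a^2\sum_iW_i^2\int_0^1(1-x)\,\ell'(e_i-xaW_i)\,\mathrm dx.\tag{16}$$

The first term is $(1+o_P(1))\,na\sqrt{\mathcal I}\,\alpha_n$.

Given the errors, the components of the columns orthogonal to $l$ are independent of all the $\zeta$'s. Resampling the component of $W$ along $l$ therefore gives a vector $W'\sim N(0,2I_n)$, independent of the errors, with

$$\|W-W'\|^2=O_P(\log p)=o_P(n).$$

Apply the law of large numbers to $(W_i',e_i)$, and use that $\ell'$ is bounded and continuous and that $a\to0$. The term subtracted in (16) is then $(1+o_P(1))\,na^2\mathcal I$. Hence (16) is positive with probability tending to 1, and $R_n\to1$.

**3. Lower bound when $\vartheta>0$: two tilted laws.** Now $\epsilon\sqrt n\to\infty$ and $a=O(\epsilon)$. Suppose that, along a subsequence, some selector succeeds with probability at least $2\pi_0>0$ for all parameters. Let $\Omega_S$ be the set of samples all of whose $\epsilon$-corruptions are mapped to $S$. Then $P_S^n(\Omega_S)\ge2\pi_0$ whenever $|S|\le s$.

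For $S\ne S'$, every sample in $\Omega_S$ is at distance greater than $2\lfloor\epsilon n\rfloor$ from every sample in $\Omega_{S'}$. Otherwise the two would have a common $\epsilon$-corruption. We shall contradict this separation.

If $\vartheta<\infty$, let $\tau$ be given by (6) at $(\alpha,\epsilon)=(1,\vartheta)$, and put $\chi(z,e)=\psi_\tau(z\ell(e))$. If $\vartheta=\infty$, put $\chi=0$. In both cases Lemma 6.3 gives

$$a\,(E\chi^2)^{1/2}\le(1-\delta+o(1))\alpha_n,\qquad a\,E|U-\chi|=(1-\delta+o(1))\,4\epsilon.\tag{17}$$

Split $a=a_0+a_1$ in the proportion $\sqrt{\log p}:\sqrt{\log s}$. If $\log s/\log p\to0$, take $a_0=a$ and $a_1=0$ instead. Then

$$\tfrac12na_0^2E\chi^2\le\{(1-\delta)^2+o(1)\}\log p,\qquad\tfrac12na_1^2E\chi^2\le\{(1-\delta)^2+o(1)\}\log s.\tag{18}$$

With $X_j$ the $j$th covariate and $e$ the error under $P_S$, define

$$\mathrm dQ^+_{S,j}=\{1+a_0\chi(X_j,e)\}\,\mathrm dP_S\qquad(|S|=s-1,\ j\notin S),$$
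$$\mathrm dQ^-_{S,j}=\{1-a_1\chi(X_j,e)\}\,\mathrm dP_S\qquad(|S|=s,\ j\in S).$$

For large $n$ these are probability measures, because $\chi$ is bounded and odd in its first argument. The first makes an inactive variable look stronger, and the second makes an active variable look weaker.

**4. Most tilts go unnoticed.** We claim that, for large $n$ and every $S$ of size $s-1$, at least two thirds of the indices $j\notin S$ satisfy

$$(Q^+_{S,j})^n(\Omega_S)\ge\pi_0.\tag{19}$$

Otherwise the set $M$ of failing indices has $|M|\ge p/6$. Put $L_j=\prod_i\{1+a_0\chi(X_{ij},e_i)\}$. Under $P_S^n$ and given the errors, the $L_j$ are independent with mean 1.

Under $(Q^+_{S,j})^n$, the variable $\log L_j$ has mean $(\frac12+o(1))na_0^2E\chi^2$ and variance $O(\log p)$. Put $L_j'=L_j1\{L_j\le p^{1-\delta}\}$. By (18) and Chebyshev's inequality,

$$E(L_j-L_j')=(Q^+_{S,j})^n(L_j>p^{1-\delta})\to0,$$

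where $E$ refers to $P_S^n$. The conditional variance of $|M|^{-1}\sum_{j\in M}L_j'$ is at most $p^{1-\delta}/|M|$, which tends to 0. Consequently

$$E\Big|\frac1{|M|}\sum_{j\in M}L_j-1\Big|\to0,$$

uniformly in $S$ and $M$. The average over $M$ of the left side of (19) is thus at least $2\pi_0-o(1)$. This contradicts the definition of $M$ and proves the claim.

Likewise, for every $S'$ of size $s$, at least two thirds of the indices $j\in S'$ satisfy

$$(Q^-_{S',j})^n(\Omega_{S'})\ge\pi_0.\tag{20}$$

This is trivial if $a_1=0$. Otherwise $s\to\infty$, and the same proof applies with $s$ in place of $p$.

The map $(S,j)\mapsto(S\cup\{j\},j)$ is a bijection between the two kinds of pairs. So some pair satisfies both (19) and (20), with $S'=S\cup\{j\}$.

**5. The outliers bridge the remaining gap.** For this pair, put $z=X_j$ and $y=Y-a\sum_{k\in S}X_k$. Under both tilted laws, the other covariates are standard normal and independent of $(z,y)$. With $\phi$ the standard normal density, the two densities of $(z,y)$ are

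$$\phi(z)f(y)\{1+a_0\chi(z,y)\}\qquad\text{and}\qquad\phi(z)f(y-az)\{1-a_1\chi(z,y-az)\}.$$

The derivative $f'$ is integrable, and translation is continuous in $L_1$. Hence the second density minus the first equals

$$a\,\phi(z)f(y)\{z\ell(y)-\chi(z,y)\}+o(a)\quad\text{in }L_1.$$

By (17), the total variation distance between the two laws is $(2(1-\delta)+o(1))\epsilon$. Lemma 6.4 now gives samples in $\Omega_S$ and $\Omega_{S'}$ at distance at most

$$(2(1-\delta)+o(1))\epsilon n+C\sqrt n.$$

Since $\epsilon\sqrt n\to\infty$, this is less than $2\lfloor\epsilon n\rfloor$ for large $n$. This contradicts the separation in step 3. □

### 6.4 Proof of Theorem 5.1

**1. First case.** By (6), $\Lambda(\alpha_n,\epsilon^*)=a$. The sequence $\tau_n$ is bounded, so $\epsilon^*$ has the same order as $a$. Since $g(\varphi)\ge1/E|U|$ on $\Phi$,

$$\Lambda(\alpha,\epsilon')-\Lambda(\alpha,\epsilon)\ge4(\epsilon'-\epsilon)/E|U|\qquad(\epsilon'\ge\epsilon).$$

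Thus $\Lambda(\alpha_n,(1-\delta)\epsilon^*)\le(1-\delta')a$ and $\Lambda(\alpha_n,(1+\delta)\epsilon^*)\ge(1+\delta')a$, for some fixed $\delta'>0$. Theorem 4.2 gives the result.

**2. Second case.** Say that $b$ *beats* $b'$ if more than half of the observations satisfy $|Y_i^*-X_i^{*\mathrm T}b|<|Y_i^*-X_i^{*\mathrm T}b'|$. Select the support of a vector in $\mathcal B(s,a)$ that beats every member of $\mathcal B(s,a)$ with a different support. At most one support has this property.

If $b'\in\mathcal B(s,a)$ has a support other than $\mathcal S$, then $\|b'-\beta\|\ge a$. By the symmetry of $f$,

$$P(|Y-X^{\mathrm T}\beta|<|Y-X^{\mathrm T}b'|)=\tfrac12+\tfrac12P\{|e|<|X^{\mathrm T}(b'-\beta)|/2\}\ge\tfrac12+\epsilon^*.$$

These events belong to $\mathcal C$. If $\epsilon=(1-\delta)\epsilon^*$, then (15) shows that $\beta$ beats all such $b'$ with probability tending to 1.

Conversely, symmetry and unimodality give $\mathrm{TV}(P_\emptyset,P_{\{1\}})=P(|e|<a|Z|/2)=2\epsilon^*$. Let $\epsilon=(1+\delta)\epsilon^*$, and suppose that a selector has success probability bounded away from 0 along a subsequence. Lemma 6.4 then contradicts the separation of $\Omega_\emptyset$ and $\Omega_{\{1\}}$. □

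### 6.5 Proof of Theorem 5.2

Let $F_\epsilon$ be the contaminated distribution and let $\sigma_0=\sigma_{F_\epsilon}(0)$. As $\epsilon,\beta\to0$ we have $\sigma_0\to1$, so we may assume $\sigma_0\in[1/2,2]$. Keep the scale fixed at $\sigma_0$, and move the slope from 0 to any $t>0$.

The absolute residual of the outlier grows from $1/2$ to $1/2+2t/\beta$. We have $1/(2\sigma_0)\in[1/4,1]$, and $\rho'$ is bounded away from 0 on $[1/4,5/4]$. The loss of the outlier therefore increases by at least $c_2\min(1,2t/\beta)$, for an absolute constant $c_2>0$.

Under $F$, the residual is $N(0,1+(t-\beta)^2)$. The function $x\mapsto E\rho(\sqrt xZ/\sigma_0)$ is increasing on $[1,\infty)$, with an absolute Lipschitz constant $C_2$. So the expected loss under $F$ decreases by at most

$$C_2\{\beta^2-(t-\beta)^2\}_+\le C_2\beta^2\min(1,2t/\beta).$$

If $C_2\beta^2<c_2\epsilon$, the expected loss under $F_\epsilon$ strictly increases. Hence $\sigma_{F_\epsilon}(t)>\sigma_0$ for all $t>0$. Every $c$ with $c\beta^{\rm init}>0$ then has a larger objective value than $c=0$, which proves the theorem. □
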